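# A Short Proof of a Corrected Convergence Rate for Robust Functional Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust functional sliced inverse regression replaces covariance operators with spatial sign operators. The main theorem of Solea, Christou and Song (2026) states a convergence rate for its regularized estimator. That theorem cannot be proved at full strength, because it is false: we give a Gaussian model that satisfies its hypotheses and violates its conclusion for every deterministic choice of the number of equal-count slices. We then give a short proof of a corrected theorem, which assumes $O(n^{1/4})$ balanced slices with separated means. It keeps the original model and smoothness condition, needs only second moments, and gives a rate at least as fast, with a sliced operator as the target. The original target is recovered in single-index models. It is also recovered in multi-index models when the number of slices is of order $n^{1/4}$ and the inverse regression curve has bounded variation and a suitably increasing coordinate.

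*Key words and phrases:* convergence rate, counterexample, functional data, sliced inverse regression, spatial sign.

## 1. Introduction

When a predictor is a vector of curves, regression usually begins by reducing it to a few scalar indices. Sliced inverse regression (Li, 1991; Ferré and Yao, 2003) finds such indices by comparing the means of the predictor across slices of the response. To resist heavy tails, Chen et al. (2022) replaced the covariance matrices in this method with Kendall's tau matrices. Solea, Christou and Song (2026), hereafter SCS, carried the construction over to multivariate functional data.

We take the main theorem of SCS to be their Theorem 6, on which their subsequent rates build. For an estimator $\hat M$ with ridge parameter $\epsilon_n$, and a target $M$ of smoothness $\beta$, it asserts that

$$\|\hat M-M\|=O_p\big(n^{-1}\epsilon_n^{-5/2}+n^{-1/2}\epsilon_n^{-1}+\epsilon_n^{\min(1,\beta)}\big)\tag{1.1}$$

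whenever $\epsilon_n\to0$ and $n^{2/5}\epsilon_n\to\infty$. It is preceded by root-$n$ rates for the two spatial sign operators, their Theorems 4 and 5. None of these statements restricts the number $H$ of slices. We refer to the journal's preprint of SCS. We have not seen its supplement, so we compare hypotheses and ingredients rather than individual steps.

The closest earlier analysis is that of Chen et al. (2022), whose finite-dimensional bound (Theorem 2 of the arXiv version) does depend on $H$. Regularized operators of the present form were studied by Fukumizu et al. (2007). Rates of the type (1.1) for covariance-based methods appear in Li and Song (2017), and Choi et al. (2026) sharpen them under eigenvalue decay. Our contributions are as follows.

- We show that (1.1) is false under the hypotheses of SCS, for every deterministic sequence of numbers of equal-count slices (Theorem 3). What we prove is therefore a corrected statement.

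- We prove the rate $n^{-1/2}\epsilon_n^{-1}+\epsilon_n^{\min(1,\beta+1/2)}$ for a sliced target, assuming $O(n^{1/4})$ balanced slices with separated means (Theorem 1). Corollary 1 gives conditions under which the target may be taken to be $M$. The proof consists of a square-root inequality, a $2\times2$ matrix computation and variance calculations. It uses no result of SCS, no fourth moments and no limit theory for concomitants.

- We prove in a few lines, with no added assumption, that root-$n$ rates for both spatial sign operators imply (1.1) (Theorem 2).

Section 2 fixes the notation, and Section 3 describes the target and its estimator. Section 4 states the results. All proofs are in the Supplementary Material, which follows Section 4.

## 2. Elliptical random elements and spatial sign operators

Let $\mathscr H=\oplus_{j=1}^p\mathscr H_j$ be a real separable Hilbert space. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, and $\dagger$ the Moore–Penrose inverse. Put $(x\otimes y)v=\langle y,v\rangle x$ and

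$$\kappa(x)=\frac{x\otimes x}{\|x\|^2}\quad(x\ne0),\qquad\kappa(0)=0.$$

Let $X$ be a random element of $\mathscr H$ with mean $\mu$ and covariance operator $\Sigma$. It is *elliptical* if all its finite-dimensional bounded linear images are elliptical. We use only one consequence: the conditional mean of a linear functional of $X$, given finitely many others, is affine in them (Cambanis et al., 1981).

Let $Y$ be a real response with distribution function $F$, let $m(Y)=\mathbb E(X\mid Y)$, and let $(\tilde X,\tilde Y)$ be an independent copy of $(X,Y)$. The operators that SCS denote by $T_{XX}$ and $T_{XX|Y}$ are

$$T=\mathbb E\,\kappa(X-\tilde X),\qquad S=\mathbb E\,\kappa\{m(Y)-m(\tilde Y)\}.$$

Both are nonnegative and have norm at most one.

## 3. Robust inverse regression

### 3.1 Population level

**Assumption 1.** $X$ is elliptical, $\mathbb E\|X\|^2<\infty$, and $Y=f(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\nu)$ with $\nu$ independent of $X$. Moreover, $m(Y)\ne m(\tilde Y)$ almost surely.

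**Assumption 2.** $S=T^{1+\beta}DT^{1+\beta}$ for some $\beta>0$ and some bounded self-adjoint $D$.

Assumption 1 is the standing model of SCS. Its last clause is implicit in their definition of $S$, which divides by $\|m(Y)-m(\tilde Y)\|^2$. Assumption 2 is their Assumption 5.

**Proposition 1.** *Under Assumption 1, the range $V$ of $S$ is contained in $\mathrm{span}\{\Sigma\beta_1,\dots,\Sigma\beta_K\}$, and $m(Y)-\mu\in V$ almost surely.*

Thus $S$ has finite rank, and $S^\dagger$ is bounded. Let $P=SS^\dagger$ be the orthogonal projection onto $V$. Under Assumption 2, the bounded operator $Q=DT^{1+\beta}S^\dagger$ satisfies

$$P=T^{1+\beta}Q,\qquad G:=T^{\dagger\frac12}P=T^{\frac12+\beta}Q.\tag{3.1}$$

For self-adjoint $A$ with range in $V$, write $M(A)=GAG^*$. This is the bounded extension of $T^{\dagger\frac12}AT^{\dagger\frac12}$. The target of SCS is

$$M=M(S)=T^{\frac12+\beta}DT^{\frac12+\beta}.$$

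Since $A=T^{1/2}M(A)T^{1/2}$, we have

$$\|A-S\|\le\|M(A)-M\|\le\|G\|^2\|A-S\|.\tag{3.2}$$

**Remark 1.** Theorems 2 and 3 of SCS state that $m(Y)-\mu\in\mathrm{span}\{T\beta_1,\dots,T\beta_K\}$, and that $S$ and the covariance of $m(Y)$ have the same eigenfunctions. Both statements fail in general; see Section S6. Our results concern the estimation of $M$. We do not claim that $M$ identifies the central subspace.

### 3.2 Sample level

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $H=H_n\ge2$ be deterministic. *Slices* are disjoint nonempty sets $\mathcal I_1,\dots,\mathcal I_H\subset\{1,\dots,n\}$ determined by $Y_1,\dots,Y_n$. The asymptotic theory of SCS uses *equal-count slices*, in which $\mathcal I_h$ holds the responses of ranks $(h-1)\ell+1,\dots,h\ell$, where $\ell=\lfloor n/H\rfloor$.

Write "avg" for an arithmetic mean. With $\hat\mu_h=\operatorname{avg}_{i\in\mathcal I_h}X_i$, the estimators of SCS are

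$$\hat T=\operatorname*{avg}_{i\ne j}\kappa(X_i-X_j),\qquad\hat S=\operatorname*{avg}_{h\ne k}\kappa(\hat\mu_h-\hat\mu_k),\qquad\hat M=R\hat SR,$$

where $R=(\hat T+\epsilon_nI)^{-1/2}$. We also use the noiseless quantities

$$\bar m_h=\operatorname*{avg}_{i\in\mathcal I_h}m(Y_i),\qquad d_{hk}=\bar m_h-\bar m_k,\qquad\bar S=\operatorname*{avg}_{h\ne k}\kappa(d_{hk}).$$

By Proposition 1, $d_{hk}\in V$, and hence $\bar S=P\bar SP$.

## 4. Asymptotic theory

### 4.1 Rates for fully observed functions

The map $\kappa$ is discontinuous at zero. Two slices with nearly equal means therefore contribute a direction that is mostly noise, and they do so with full weight. The next assumption, which SCS do not make, controls this effect.

**Assumption 3.** There is $c>0$ such that, with probability tending to one, $|\mathcal I_h|\ge cn/H$ and $\|d_{hk}\|\ge c|h-k|/H$ for all $h,k$.

Throughout this subsection, $n^{-1/2}\le\epsilon_n\le1$ and

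$$r_n=n^{-1/2}\epsilon_n^{-1}+\epsilon_n^{\min(1,\beta+1/2)}.$$

Then $2n^{-1/4}\le r_n\le2$, and $r_n$ is at most the rate in (1.1).

**Theorem 1.** *Under Assumptions 1–3, if $H=O(n^{1/4})$, then*

$$\|\hat M-M(\bar S)\|=O_p(r_n).$$

By (3.2), under these conditions (1.1) holds if and only if $\|\bar S-S\|$ obeys the same bound. The following corollary replaces Assumption 3 and the random target with conditions on the population.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that the slices have equal counts.*

*(a) Let $H$ be fixed, and let the means $\mu_h=\mathbb E\{X\mid(h-1)/H<F(Y)\le h/H\}$ be distinct. Put $S_H=\operatorname{avg}_{h\ne k}\kappa(\mu_h-\mu_k)$. Then $\|\hat M-M(S_H)\|=O_p(r_n)$. If $K=1$, then $M(S_H)=M$.*

*(b) Suppose that some $b\in\mathscr H$ satisfies*

$$\langle b,m(y')-m(y)\rangle\ge F(y')-F(y)\quad\text{for all }y<y'.\tag{4.1}$$

*If $K=1$ and $H=O(n^{1/4})$, then $\|\hat M-M\|=O_p(r_n)$.*

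*(c) If (4.1) holds, $m$ has finite total variation and $H\asymp n^{1/4}$, then $\|\hat M-M\|=O_p(r_n)$ for any $K$.*

Condition (4.1) holds when some linear functional of $m$ is increasing and its value at $Y$ has a bounded density. The Gaussian linear model is an example. Section S6 contains a two-index model covered by (c). That model also shows that $M(S_H)$ cannot in general be replaced with $M$ in (a).

### 4.2 Rates for partially observed functions

If the curves must first be reconstructed, the errors of $\hat T$ and $\hat S$ depend on the measurement schedule. The next bound is deterministic, so it applies to any reconstruction.

**Theorem 2.** *Suppose that Assumption 2 holds and $0<\epsilon_n\le1$. Form $\hat M$ from any bounded operators $\hat T\ge0$ and $\hat S$. Then*

$$\|\hat M-M\|\le\frac{\|\hat S-S\|}{\epsilon_n}+\|D\|\rho(2+\rho),\qquad\rho=\frac{\|\hat T-T\|}{2\epsilon_n}+\epsilon_n^{\min(1,\beta+1/2)}.$$

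If both errors are $O_p(n^{-\gamma})$ and $\epsilon_n\ge n^{-\gamma}$, the bound is $O_p(n^{-\gamma}\epsilon_n^{-1}+\epsilon_n^{\min(1,\beta+1/2)})$. Taking $\gamma=1/2$ shows that the conclusions of Theorems 4 and 5 of SCS imply (1.1). It is the rate for $\hat S$ that can fail.

### 4.3 Failure of the uncorrected rate

**Theorem 3.** *Let $\dim\mathscr H\ge2$. There is a single-index model with Gaussian $X$ that satisfies the hypotheses of Theorems 5 and 6 of SCS, for every $\beta>0$, and has the following property. For some $c_1>0$, all deterministic sequences $2\le H_n\le n$ and $0<\epsilon_n\le1$, and equal-count slices,*

$$\liminf_{n\to\infty}\mathbb P\big\{\|\hat M-M\|\ge c_1(\log n)^{-2}\big\}\ge c_1.$$

*The same holds for $\|\hat S-S\|$ and for $\|\hat M-M(\bar S)\|$.*

For $\beta=1$ and $\epsilon_n=n^{-1/4}$, (1.1) would give $O_p(n^{-1/4})$. Hence Theorems 5 and 6 of SCS are false as stated, and Assumption 3 cannot be deleted from Theorem 1.

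## Supplementary Material

We write $\epsilon=\epsilon_n$, and $C$ denotes a constant that does not depend on $n$. Sections S1 and S2 contain the whole proof of Theorem 1.

### S1. Preliminaries

**Proof of Proposition 1.** We follow the argument of Li (1991). A vector $v$ lies in $\ker S$ if and only if $\langle v,m(Y)-m(\tilde Y)\rangle=0$ almost surely, that is, if and only if $\langle v,m(Y)-\mu\rangle=0$ almost surely. By separability, $m(Y)-\mu\in(\ker S)^\perp$ almost surely.

Let $v$ be orthogonal to every $\Sigma\beta_j$, and let $W$ be the conditional mean of $\langle v,X-\mu\rangle$ given the $K$ indices. As $W$ is affine in the indices, $\mathbb EW^2=\mathbb E\{W\langle v,X-\mu\rangle\}=0$. The model gives $\langle v,m(Y)-\mu\rangle=\mathbb E(W\mid Y)=0$, so $v\in\ker S$. Thus $(\ker S)^\perp$, which is the closure of $V$, lies in the stated span. It is finite-dimensional and so equals $V$. ∎

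Next we recall the variance calculation of Hoeffding (1948). Among the $\binom n2$ centered summands of $\hat T$, each has Hilbert–Schmidt second moment at most one and is independent of all but $2n-3$ of them. Therefore

$$\mathbb E\|\hat T-T\|_{\rm HS}^2\le4/n.\tag{S.1}$$

**Lemma 1.** *For any bounded $\hat T\ge0$, $s>0$ and $0<\epsilon\le1$,*

$$\|RT^{s+1/2}-T^s\|\le\|\hat T-T\|/(2\epsilon)+\epsilon^{\min(1,s)}.$$

*Proof.* Put $A=(T+\epsilon I)^{1/2}$, $B=R^{-1}$ and $\Delta=A-B$, so that $T-\hat T=A\Delta+\Delta B$. As $\Delta$ is self-adjoint, there are unit vectors $v_j$ with $\Delta v_j-\lambda v_j\to0$, where $|\lambda|=\|\Delta\|$. Then

$$\langle v_j,(T-\hat T)v_j\rangle=\lambda\langle v_j,(A+B)v_j\rangle+o(1),$$

which gives $2\sqrt\epsilon\,\|\Delta\|\le\|\hat T-T\|$. (This is the standard proof of a special case of an inequality of van Hemmen and Ando, 1980.) Since $RA=I+R\Delta$,

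$$RT^{s+1/2}-T^s=R\Delta\,A^{-1}T^{s+1/2}+(A^{-1}T^{s+1/2}-T^s).$$

For the first term, use $\|R\|\le\epsilon^{-1/2}$ and $\|A^{-1}T^{s+1/2}\|\le1$. For the second, note that for $0\le t\le1$,

$$0\le t^s\Big(1-\sqrt{\tfrac t{t+\epsilon}}\Big)\le\frac{t^s\epsilon}{t+\epsilon}\le\epsilon^{\min(1,s)}.\qquad∎$$

Expansions of $\kappa$ under inverse moment conditions are used by Dürre et al. (2014) and Boente et al. (2019). Assumption 3 plays the role of those conditions here. We need the following explicit form.

**Lemma 2.** *For $d\ne0$, the linear map $\Lambda_d(e)=\|d\|^{-2}\{e-\kappa(d)e\}\otimes d$ satisfies $\|\Lambda_d(e)\|_{\rm HS}\le\|e\|/\|d\|$ and, for every $e$,*

$$\|\kappa(d+e)-\kappa(d)-\Lambda_d(e)-\Lambda_d(e)^*\|\le\|e\|^2/\|d\|^2.$$

*Proof.* The first bound is immediate, and so is the second when $e$ is a multiple of $d$. Otherwise, scale so that $\|d\|=1$, and write $d+e=a(d\cos\theta+z\sin\theta)$ with a unit vector $z\perp d$. The remainder vanishes on $\{d,z\}^\perp$, and in the basis $(d,z)$ it equals

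$$\sin\theta\begin{pmatrix}-\sin\theta&\cos\theta-a\\\cos\theta-a&\sin\theta\end{pmatrix}.$$

The matrix has norm $\{\sin^2\theta+(\cos\theta-a)^2\}^{1/2}=\|e\|$. This identity also shows that $|\sin\theta|\le\|e\|$. ∎

### S2. Proof of Theorem 1

As in Hsing and Carroll (1992) and Zhu and Ng (1995), we split each slice mean into signal and noise.

*Signal.* By (3.1), (S.1) and Lemma 1 with $s=\beta+1/2$, we have $\|RP-G\|=O_p(r_n)$. Hence $\|RP\|=O_p(1)$, and

$$R\bar SR=(RP)\bar S(RP)^*=M(\bar S)+O_p(r_n).\tag{S.2}$$

*Noise.* Write $\mathbb E_Y$ for expectation given $Y_1,\dots,Y_n$. We work on the event of Assumption 3, which these variables determine. The errors $\xi_h=\hat\mu_h-\bar m_h$ are conditionally independent and centered, and

$$\tau:=\sum_h\mathbb E_Y\|\xi_h\|^2\le\Big(\frac H{cn}\Big)^2\sum_i\mathbb E(\|X_i\|^2\mid Y_i)=O_p(H^2/n).$$

Apply Lemma 2 with $d=d_{hk}$ and $e=\xi_h-\xi_k$, and use $\Lambda_{-d}(-e)=\Lambda_d(e)$. This gives $\hat S-\bar S=L+L^*+N$, where

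$$L=\frac2{H(H-1)}\sum_h\sum_{k\ne h}\Lambda_{d_{hk}}(\xi_h),\qquad\|N\|\le\operatorname*{avg}_{h\ne k}\frac{\|\xi_h-\xi_k\|^2}{\|d_{hk}\|^2}.$$

Assumption 3 yields $\sum_{k\ne h}\|d_{hk}\|^{-1}\le CH\log H$ and $\sum_{k\ne h}\|d_{hk}\|^{-2}\le CH^2$. The terms of $L$ with different $h$ are conditionally independent and centered. Therefore

$$\mathbb E_Y\|L\|_{\rm HS}^2\le C\tau(\log H)^2/H^2,\qquad\mathbb E_Y\|N\|\le C\tau.$$

By Markov's inequality, $\|L\|=O_p(n^{-1/2}\log H)$ and $\|N\|=O_p(H^2/n)$.

Since $d_{hk}\in V$, we have $L=LP$. One of the two factors $R$ around $L$ can thus be replaced with $PR$, which is bounded in probability:

$$\|R(\hat S-\bar S)R\|\le\frac{2\|L\|\|RP\|}{\sqrt\epsilon}+\frac{\|N\|}\epsilon=O_p\Big(\frac{\log H}{\sqrt{n\epsilon}}+\frac{H^2}{n\epsilon}\Big).$$

The second term is $O(r_n)$ because $H^2=O(n^{1/2})$. The first is the geometric mean of $n^{-1/2}\epsilon^{-1}$ and $n^{-1/2}(\log H)^2$, each of which is $O(r_n)$. Adding (S.2) completes the proof. ∎

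### S3. Proof of Corollary 1

Assumption 1 implies that $F$ is continuous, and equal-count slices have $\ell\ge n/(2H)$. If $K=1$, then $V$ is a line, so $\kappa(d)=P$ for every nonzero $d\in V$. In particular, $S=P$ in that case.

(a) The observations with $(h-1)/H<F(Y_i)\le h/H$ occupy an interval of ranks whose endpoints are given by binomial counts. This set differs from $\mathcal I_h$ in $O_p(n^{1/2})$ indices. By the Cauchy–Schwarz inequality, the sums of $m(Y_i)/n$ over the two sets differ in norm by at most

$$O_p(n^{-1/4})\Big\{n^{-1}\sum_i\|m(Y_i)\|^2\Big\}^{1/2}=O_p(n^{-1/4}).$$

The sum over the first set is $\mu_h/H+O_p(n^{-1/2})$, so $\bar m_h=\mu_h+O_p(n^{-1/4})$. As the $\mu_h$ are distinct, Assumption 3 holds, and Lemma 2 gives $\|\bar S-S_H\|=O_p(n^{-1/4})=O_p(r_n)$. Now apply Theorem 1. If $K=1$, then $S_H=P=S$.

(b) Let $Y_{(i)}$ be the order statistics. For $h<k$, (4.1) gives

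$$\|b\|\,\|d_{hk}\|\ge(k-h)\ell/n-2\max_i|F(Y_{(i)})-i/n|.$$

The maximum is at most the uniform error of the empirical distribution function. That error is $O_p(n^{-1/2})$ (Dvoretzky et al., 1956), and hence $o_p(1/H)$. So Assumption 3 holds, whatever the value of $K$. If $K=1$, then $\bar S=P=S$ on its event, and Theorem 1 applies.

(c) Assumption 3 holds by (b), and we work on its event. By Theorem 1 and (3.2), it suffices to show that $\|\bar S-S\|=O_p(1/H)$. Put

$$U_{hk}=\operatorname*{avg}_{i\in\mathcal I_h,\,j\in\mathcal I_k}\kappa\{m(Y_i)-m(Y_j)\}.$$

As in (S.1), the average of this kernel over all $i\ne j$ is $S+O_p(n^{-1/2})$. The pairs that lie within one slice or involve an unused observation form a fraction $O(1/H+H/n)$ of all pairs. Hence $\operatorname{avg}_{h\ne k}U_{hk}=S+O_p(1/H)$.

Let $w_h$ be the diameter of $\{m(Y_i):i\in\mathcal I_h\}$. Expand each term of $U_{hk}$ around $d_{hk}$ by Lemma 2. The linear terms average to zero, and both $U_{hk}$ and $\kappa(d_{hk})$ lie between $0$ and $I$. Thus

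$$\|U_{hk}-\kappa(d_{hk})\|\le\min\{1,(w_h^2+w_k^2)/\|d_{hk}\|^2\}.$$

For $x\ge0$, we have $\sum_{j\ge1}\min(1,x^2/j^2)\le\int_0^\infty\min(1,x^2/t^2)\,dt=2x$. Taking $x=Hw_h/c$ gives

$$\Big\|\operatorname*{avg}_{h\ne k}U_{hk}-\bar S\Big\|\le\frac8{c(H-1)}\sum_hw_h.$$

The last sum is at most the total variation of $m$. ∎

### S4. Proof of Theorem 2

Put $W=RT^{1+\beta}$ and $W_0=T^{1/2+\beta}$. By Assumption 2,

$$\hat M-M=R(\hat S-S)R+(W-W_0)DW^*+W_0D(W-W_0)^*.$$

Here $\|R\|^2\le1/\epsilon$ and $\|W_0\|\le1$, while Lemma 1 gives $\|W-W_0\|\le\rho$. ∎

### S5. Proof of Theorem 3

*The model.* Let $X=Z_1e_1+Z_2e_2$, where $e_1,e_2$ are orthonormal and $Z_1,Z_2$ are independent standard normal variables. Take functions $g_1,g_2$ on $(0,1)$ with zero integrals and $|g_1|+|g_2|\le1$. Given $X$, let $Y$ have density

$$1+\operatorname{sgn}(Z_1)g_1(y)+\operatorname{sgn}(Z_2)g_2(y),\qquad0<y<1.\tag{S.3}$$

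Then $Y$ is uniform, $\mathbb E(Z_1^2\mid Y)=1$, and $m=\sqrt{2/\pi}\,(g_1e_1+g_2e_2)$. Applying the conditional quantile function to an independent uniform variable $\nu$ writes $Y$ as an index model.

Choose $g_2=0$ and $g_1=\phi-\int_0^1\phi$, where $\phi(y)=\exp[-1/\{y(1-y)\}]$ on $(0,1)$ and $\phi=0$ elsewhere. The function $\phi$ is 1-Lipschitz, is symmetric about $1/2$, and takes each value at most twice on $(0,1)$. Thus Assumption 1 holds with $K=1$. On the plane spanned by $e_1,e_2$,

$$T=I/2,\qquad S=e_1\otimes e_1,\qquad M=2S.$$

The other hypotheses of SCS also hold. All moments of $X$ are finite. The series in their Assumption 3 is a finite sum, since $T$ has rank two. Their Assumption 4 holds for every order $r>0$, since $m$ has bounded variation. Their Assumption 5 holds with $D=2^{2+2\beta}S$. The tail conditions of their Theorem 5 hold because $m$ is Lipschitz and $Y$ is bounded.

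*Many pairs of slices are close.* Let $n\ge3$, and let $a_h$ be the average of $\langle e_1,m(i/(n+1))\rangle$ over $(h-1)\ell<i\le h\ell$. Call a pair $h<k$ *close* if $|a_h-a_k|\le1/\ell$. We claim that the close pairs form a fraction at least $1/(8\log^2n)$ of all pairs.

Suppose that $H\ge2\log n$, and put $q=\lfloor H/\log n\rfloor\ge2$. For $i\le q\ell$ we have $i/(n+1)\le1/\log n$, so $0\le\phi(i/(n+1))\le1/n$. All pairs among the first $q$ slices are then close. Their fraction is at least $q^2/(2H^2)\ge1/(8\log^2n)$.

Suppose instead that $H<2\log n$. The reflection $i\mapsto H\ell+1-i$ maps the ranks of the first slice onto those of the last. Symmetry and the Lipschitz property give $|a_1-a_H|\le(n-H\ell)/(n+1)\le1/\ell$. This single pair forms a fraction at least $2/H^2$, which proves the claim.

*Close pairs carry noise.* Given the responses, $\langle e_1,\hat\mu_h\rangle$ has variance at most $1/\ell$. Also, $Y_{(i)}$ has mean $i/(n+1)$ and variance at most $1/n$. Since $m$ is 1-Lipschitz,

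$$\mathbb E(\langle e_1,\hat\mu_h\rangle-a_h)^2\le1/\ell+1/n\le2/\ell.$$

For a close pair, write $\sqrt{\ell/2}\,(\hat\mu_h-\hat\mu_k)=Ue_1+Ze_2$. Then $\mathbb EU^2\le(2\sqrt2+1)^2/2\le8$. As $Z_2$ is independent of $(Z_1,Y)$, the variable $Z$ is standard normal and independent of $U$. Jensen's inequality gives

$$\mathbb E\langle e_2,\kappa(\hat\mu_h-\hat\mu_k)e_2\rangle=\mathbb E\frac{Z^2}{Z^2+U^2}\ge\mathbb E\frac{Z^2}{Z^2+8}=:2c_0>0.$$

The average of these ratios over the close pairs lies in $[0,1]$ and has mean at least $2c_0$. It is therefore at least $c_0$ with probability at least $c_0$. The remaining pairs contribute nonnegative terms, so

$$\mathbb P\big\{\langle e_2,\hat Se_2\rangle\ge c_0/(8\log^2n)\big\}\ge c_0.$$

Finally, all the data lie in the plane, so (S.1) gives $\hat M=(1/2+\epsilon)^{-1}\hat S+O_p(n^{-1/2})$. Each of $S$, $M$ and $M(\bar S)$ annihilates $e_2$. The three claims follow with $c_1=c_0/13$. ∎

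### S6. Examples for Remark 1

First, let $X\sim N(0,\mathrm{diag}(4,1))$ and $Y=\langle\beta_1,X\rangle+\nu$, with $\beta_1=(1,1)$ and $\nu$ standard normal. Then $m(Y)=(4,1)Y/6$. By symmetry $T$ is diagonal, with trace one and first entry

$$\frac1\pi\int_{-\infty}^\infty\frac{4\,dt}{(4+t^2)(1+t^2)}=\frac23.$$

Thus $T\beta_1=(2,1)/3$, which is not parallel to $m(Y)$. This contradicts Theorem 2 of SCS.

Second, in (S.3) take $g_1=x/2$ and $g_2=t(x^3-3x/5)/2$, where $x=2y-1$ and $t>0$ is small. The covariance of $m(Y)$ is diagonal, with distinct entries. Let $x,\tilde x$ now be independent and uniform on $(-1,1)$, and put $W=x^2+x\tilde x+\tilde x^2-3/5$. Then

$$\langle e_1,Se_2\rangle=\mathbb E\frac{tW}{1+t^2W^2}=\frac t{15}+O(t^3)\ne0.$$

The two operators therefore have different eigenfunctions, which contradicts Theorem 3 of SCS.

In this second model, $m$ has bounded variation and satisfies (4.1), so Corollary 1(c) applies. Moreover, $S$ has rank two while $S_2$ has rank one, so $M(S_2)\ne M$ by (3.2).
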